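\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ef}[1]{$i$-EF#1}
\newcommand{\wef}[1]{$g$-WEF#1}
\newcommand{\vb}{\overline{v}}
\newcommand{\eps}{\varepsilon}

\title{\bf Individual and Group Envy-Freeness up to One Good:\\ Factor One for Two Groups and for Couples, One Half in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of indivisible goods to $n$ agents who have additive valuations and belong to fixed groups. Scarlett, Teh and Zick showed that envy-freeness up to one good among individuals (\ef{1}) is compatible with a $\frac13$-approximation of ex-ante weighted envy-freeness up to one good among groups (ex-ante \wef{1}), and asked whether the factor can be improved. We remove the approximation altogether in three settings. An allocation that is \ef{1} and exactly ex-ante \wef{1} can be computed in polynomial time (i) when at most two groups have more than one member; (ii) when every group has at most two members; and (iii) when, in every group except possibly one, the members agree on a ranking of the goods. For arbitrary instances we raise the factor from $\frac13$ to $\frac{s}{2s-1}>\frac12$, where $s$ is the size of the smaller of the two groups being compared, and show that this is tight for the algorithm of Scarlett et al. Finally, for any number of groups whose sizes are within a constant factor of each other, we show that \ef{1} is compatible with a factor of $1-\eps$ if $O(\eps^{-1}\log n)$ goods, rather than one, may be removed from the envied group.
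\end{abstract}

\section{Introduction}

The recipients of indivisible goods often belong to groups: tenants to communities, students to programmes, households to food banks. An allocation is then judged twice. Each person compares her bundle with those of other people, and each group compares what its members receive on average with what other groups receive. Either comparison alone can be made envy-free up to one good by a picking sequence \citep{caragiannis,chakraborty}. The two requirements, however, call for different picks. An individual wants her own favourite good, while a group is protected by taking the good that its members like best on average.

\citet{stz} initiated the study of meeting both requirements at once. They showed that this is possible when the members of each group have identical valuations. For general additive valuations, they proved that their Iterative Weighted Round Robin (IWRR) algorithm is envy-free up to one good for individuals and meets the group requirement up to a factor of $\frac13$, and they left the improvement of this factor open. We take up the following question:
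\begin{quote}
\emph{When the members of a group disagree, how much group fairness can be guaranteed alongside individual fairness, and when can it be guaranteed in full?}
\end{quote}

\subsection{Our Contributions}

Valuations are additive and non-negative throughout. All of our allocations are complete and envy-free up to one good among all agents (\ef{1}). The group criterion is ex-ante \wef{1}, as defined by \citet{stz}; see Definition~\ref{def:wef}.

We first give polynomial-time algorithms that achieve ex-ante \wef{1} \emph{exactly}. Section~\ref{sec:two} treats two groups of arbitrary sizes, together with any number of one-member groups. Section~\ref{sec:couples} treats any number of groups of size at most two. Neither result restricts the valuations further. Section~\ref{sec:ranking} treats any number of groups of any sizes, provided that in all groups but one the members agree on a ranking of the goods. This contains the group-common setting of \citet{stz}. IWRR fails to be exact in each of the three settings. Our algorithms differ from it in that a group holds goods tentatively, and decides which member gets which good by a maximum-weight assignment.

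Section~\ref{sec:general} concerns arbitrary instances. We show that IWRR achieves the factor $\frac{s}{2s-1}>\frac12$ between any two groups, the smaller of which has size $s$, and that this is tight for every $s$. For groups of equal size $w$, its factor tends to $\frac12$ even if $o(w)$ goods may be removed. In contrast, a randomized form of our two-group algorithm achieves the factor $1-\eps$ after the removal of $O(\eps^{-1}\log n)$ goods, for any number of groups of comparable sizes.

We do not settle whether \ef{1} and exact ex-ante \wef{1} are compatible in every instance.

\subsection{Related Work}

Envy-freeness up to one good goes back to \citet{lipton} and \citet{budish}. \citet{chakraborty} introduced its weighted version and the weighted picking sequence that we use. The closest work is that of \citet{stz}, whose factor of $\frac13$ is, to our knowledge, the best previous bound for general additive valuations, even with two groups.

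\citet{lucet} extend the model to hierarchies, where the ex-ante criterion becomes their \emph{agnostic} criterion. They show that it can be unattainable with three levels, and that their extension of IWRR then has no constant guarantee. \citet{deligkas} study groups of equal size that evaluate another group's holdings by reassigning them optimally. They obtain EF1 at both levels when every group has a common ranking and, in one variant, for binary valuations. Their first result implies the special case of our Theorem~\ref{thm:ranking} in which all groups have the same size and all have a common ranking. \citet{benabbou} study envy between groups that value bundles by optimal matchings, and \citet{wang} combine EF1 with group equitability as judged by an allocator. In the couples model of \citet{golz}, unlike ours, both members enjoy every good given to the couple.

We build on several classical ideas. Obtaining EF1 from a sequence of matchings is standard \citep{brustle,aziz}. We use the substitutability and the dual prices of the assignment problem \citep{shapley,shapleyshubik}. Algorithm~\ref{alg:offer} is a form of deferred acceptance \citep{galeshapley,kelso}; what we add is the order of the offers and the bound on group envy that follows from it.

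\section{Preliminaries}

There is a set $N$ of $n$ agents and a set $G$ of $m$ goods. The agents are partitioned into groups $T_1,\dots,T_\ell$, and $T_k$ has weight $w_k=|T_k|$. We call a group of size one a \emph{singleton} and a group of size two a \emph{couple}. Agent $i$ has an additive valuation $v_i:2^G\to\mathbb{R}_{\ge0}$. An \emph{allocation} is a partition $(A_i)_{i\in N}$ of $G$. It gives group $T_k$ the bundle $B_k=\bigcup_{i\in T_k}A_i$ and the utility $u_k=\sum_{i\in T_k}v_i(A_i)$. The \emph{average valuation} of $T_k$ is
\[
\vb_k=\frac1{w_k}\sum_{i\in T_k}v_i .
\]
Thus $\vb_k(S)$ is the expected utility of $T_k$ if each good in $S$ goes to a uniformly random member.

An allocation is \ef{1} if for all $i,j\in N$ there is a set $D\subseteq A_j$ with $|D|\le1$ and $v_i(A_i)\ge v_i(A_j\setminus D)$.

\begin{definition}\label{def:wef}
Let $\alpha\in(0,1]$ and let $c$ be a positive integer. An allocation is \emph{$(\alpha,c)$-envy-free from $T_k$ to $T_{k'}$} if there is a set $D\subseteq B_{k'}$ with $|D|\le c$ and
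\[
\frac{u_k}{w_k}\ \ge\ \alpha\cdot\frac{\vb_k(B_{k'}\setminus D)}{w_{k'}} .
\]
It is \emph{ex-ante \wef{1} up to a factor of $\alpha$} if this holds with $c=1$ for all $k\ne k'$. If $\alpha=1$, it is \emph{ex-ante \wef{1}}.
\end{definition}

The term ``ex-ante'' refers only to the way in which a group evaluates another group's bundle. The allocation itself is deterministic.

\begin{example}
Let $T_1=\{1,2\}$ and $T_2=\{3,4\}$, with the following values.
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $g_1$ & $g_2$ & $g_3$ & $g_4$ & $g_5$\\
\midrule
agent 1 & 11 & 10 & 10 & 10 & 0\\
agent 2 & 0 & 10 & 10 & 0 & 1\\
agents 3 and 4 & 0 & 2 & 2 & 1 & 0\\
\bottomrule
\end{tabular}
\end{center}
The allocation $(\{g_1\},\{g_5\},\{g_2,g_4\},\{g_3\})$ is \ef{1}. Here $u_1=12$, while $B_2$ is worth $15$ under $\vb_1$ even without its best good, so the factor is only $\frac45$. The allocation $(\{g_1\},\{g_3,g_5\},\{g_2\},\{g_4\})$ is both \ef{1} and ex-ante \wef{1}.
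\end{example}

For a set $S$ of goods and $y\ge0$, let $\#_k(S,y)$ be the number of goods $g\in S$ with $\vb_k(g)>y$. For $c\le|S|$, let $\vb_k^{-c}(S)$ be the $\vb_k$-value of $S$ after its $c$ most valuable goods are removed.

A \emph{turn sequence} is a sequence of groups in which each turn goes to a group minimizing $t_k/w_k$, where $t_k$ is the number of turns that $T_k$ has had so far. Its first $n$ turns include exactly $w_k$ turns of each $T_k$, since a group with $t_k=w_k$ is not chosen while another group has $t_{k'}<w_{k'}$.

An \emph{assignment} of $T_k$ into a set $X$ of goods gives each member a different good of $X$. It is \emph{optimal} if it maximizes the members' total value. An optimal assignment can be found in polynomial time.

\section{Exact and Approximate Ex-ante \wef{1} Allocations}

\subsection{Rounds and Optimal Assignments}\label{sec:rounds}

We add fewer than $n$ goods of value zero so that $n$ divides $m$. Deleting them at the end affects none of our guarantees. Our algorithms work in $m/n$ \emph{rounds}. A round starts with the set $R$ of unallocated goods and gives one of them to every agent. Within a round, we write $S_k$ for the goods given to $T_k$, and $U_k$ for the total value that its members obtain. The goods of $R$ that are left over form the \emph{pool} $P$. Let $\pi_k=\max_{g\in P}\vb_k(g)$, where the maximum of an empty set is $0$.

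A round is \emph{stable} if no agent strictly prefers a good of $P$ to the good she receives. For $1\le c\le w_{k'}$, the round is \emph{$(\alpha,c)$-fair from $T_k$ to $T_{k'}$} if
\begin{equation}\label{eq:fair}
\frac{U_k}{w_k}\ \ge\ \alpha\cdot\frac{\vb_k^{-c}(S_{k'})+c\,\pi_k}{w_{k'}} .
\end{equation}

\begin{lemma}\label{lem:rounds}
If every round is stable, the allocation is \ef{1}. If every round is $(\alpha,c)$-fair from $T_k$ to $T_{k'}$, the allocation is $(\alpha,c)$-envy-free from $T_k$ to $T_{k'}$.
\end{lemma}
\begin{proof}
The goods given out in round $r+1$ lie in the pool of round $r$. Under stability, agent $i$ therefore weakly prefers her good from round $r$ to agent $j$'s good from round $r+1$. So she does not envy $j$ once $j$'s first good is removed.

For the second claim, index the rounds by superscripts, and let $D^r$ consist of the $c$ best goods of $S^r_{k'}$ under $\vb_k$. Then $\vb_k(D^{r+1})\le c\,\pi_k^r$, so
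\[
\vb_k(B_{k'}\setminus D^1)\le\sum_r\left(\vb_k^{-c}(S^r_{k'})+c\,\pi^r_k\right).
\]
Summing \eqref{eq:fair} over the rounds completes the proof.
\end{proof}

It therefore suffices to construct a single round. Singletons need no special effort.

\begin{lemma}\label{lem:single}
Every stable round is $(1,w_{k'})$-fair from $T_k$ to $T_{k'}$, for all $k\ne k'$. If a stable round begins with the singletons taking a favourite remaining good one after another, then it is $(1,1)$-fair from $T_k$ to $T_{k'}$ whenever either group is a singleton.
\end{lemma}
\begin{proof}
Stability gives $U_k\ge w_k\pi_k$. This is the first claim, and it covers the second when $w_{k'}=1$. If $w_k=1<w_{k'}$, then the member of $T_k$ values every good of $S_{k'}\cup P$ at most $U_k$, and \eqref{eq:fair} follows.
\end{proof}

We use the weighted picking sequence through the following counting form of the argument of \citet{chakraborty}.

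\begin{lemma}\label{lem:pick}
Attach distinct goods $g_1,\dots,g_r$ to the first $r$ turns of a turn sequence, and let $Q_j$ be the set of goods attached to turns of $T_j$. Suppose that $\vb_k(g_t)\ge\vb_k(g_{t'})$ whenever turn $t$ belongs to $T_k$ and $t<t'\le r$. Then for all $k'\ne k$ and $y\ge0$,
\[
\frac{\#_k(Q_k,y)}{w_k}\ \ge\ \frac{\#_k(Q_{k'},y)-1}{w_{k'}} .
\]
\end{lemma}
\begin{proof}
We may assume that $\#_k(Q_{k'},y)\ge1$. Consider the last turn of $T_{k'}$ whose good has $\vb_k$-value above $y$, and let $t_k,t_{k'}$ count the earlier turns of the two groups. Then $t_{k'}\ge\#_k(Q_{k'},y)-1$, and $t_k/w_k\ge t_{k'}/w_{k'}$ by the definition of a turn sequence. The goods at the earlier turns of $T_k$ all have value above $y$, so $\#_k(Q_k,y)\ge t_k$.
\end{proof}

The next lemma is proved in Appendix~\ref{app:assign}. Part (b) is the reason for using optimal assignments. Once a group has turned down a good of average value $\lambda$, it can count every good that it keeps as being worth at least $\lambda$, and still count its better goods at their full average value.

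\begin{lemma}\label{lem:assign}
Suppose that an optimal assignment of $T_k$ into $X$ has value $U$ and uses the set $S$. Let $\lambda=\max_{g\in X\setminus S}\vb_k(g)$.
\begin{enumerate}[label=(\alph*),nosep]
\item No member of $T_k$ strictly prefers a good of $X\setminus S$ to her own.
\item $U\ge\sum_{g\in S}\max\{\vb_k(g),\lambda\}$.
\item For every good $x\notin X$, each optimal assignment into $S\cup\{x\}$ is optimal into $X\cup\{x\}$.
\end{enumerate}
\end{lemma}

As a consequence, fairness reduces to counting goods of value above $\lambda$.

\begin{lemma}\label{lem:count}
Consider a round in which the assignment of $T_k$ is optimal into a set $X\supseteq S_k\cup P$, and let $\lambda=\max_{g\in X\setminus S_k}\vb_k(g)$. Let $\alpha\in(0,1]$ and $1\le c\le w_{k'}$. If
\begin{equation}\label{eq:count}
\frac{\#_k(X,y)}{w_k}\ \ge\ \alpha\cdot\frac{\#_k(S_{k'},y)-c}{w_{k'}}\qquad\text{for all }y\ge\lambda,
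\end{equation}
then the round is $(\alpha,c)$-fair from $T_k$ to $T_{k'}$.
\end{lemma}
\begin{proof}
Every good of $X$ with value above $\lambda$ lies in $S_k$. Hence Lemma~\ref{lem:assign}(b) gives
\[
U_k\ \ge\ w_k\lambda+\int_\lambda^\infty \#_k(X,y)\,dy .
\]
After the $c$ best goods of $S_{k'}$ are removed, $w_{k'}-c$ goods remain, and $\max\{\#_k(S_{k'},y)-c,0\}$ of them have value above $y$. Moreover, $\pi_k\le\lambda$ because $P\subseteq X\setminus S_k$. Therefore
\[
\vb_k^{-c}(S_{k'})+c\,\pi_k\ \le\ w_{k'}\lambda+\int_\lambda^\infty\max\{\#_k(S_{k'},y)-c,0\}\,dy .
\]
Divide these inequalities by $w_k$ and $w_{k'}$ respectively, and apply \eqref{eq:count} and $\alpha\le1$.
\end{proof}

\subsection{Two Groups}\label{sec:two}

Algorithm~\ref{alg:offer} builds a round by offering goods to groups. Group $T_k$ records the set $X_k$ of goods it has been offered, and holds the subset $S_k$ that serves its members best. We state the algorithm for any number of groups, since we use it again in Section~\ref{sec:general}.

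\begin{algorithm}[ht]
\caption{Offer-and-Assign (one round)}\label{alg:offer}
\textbf{Input}: groups, valuations, unallocated goods $R$, and a rule for choosing recipients\\
\textbf{Output}: one good for each agent
\begin{algorithmic}[1]
\STATE $X_k\leftarrow\emptyset$ and $S_k\leftarrow\emptyset$ for every group $T_k$
\WHILE{some good of $R$ is held by no group and has not been offered to every group}
\STATE Let $g$ be the first such good, and use the rule to choose a group $T_k$ with $g\notin X_k$
\STATE Add $g$ to $X_k$ and to $S_k$
\IF{$|S_k|>w_k$}
\STATE Compute an optimal assignment of $T_k$ into $S_k$, and drop the unused good from $S_k$
\ENDIF
\ENDWHILE
\STATE \textbf{return} an optimal assignment of each $T_k$ into $S_k$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:offer}
Under any rule, Algorithm~\ref{alg:offer} makes at most $\ell m$ offers and returns a stable round. For every $k$, we have $X_k\supseteq S_k\cup P$, and the assignment of $T_k$ is optimal into $X_k$.
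\end{proposition}
\begin{proof}
No good is offered to the same group twice. At termination, every good that is not held has been offered to all groups. Suppose that $|S_k|<w_k$ for some $k$ at that point. There are at least as many goods as agents, so some good is not held, and $T_k$ must have dropped it. This is impossible, since a group that has dropped a good holds $w_k$ goods from then on. Thus $|S_k|=w_k$ and $X_k\supseteq S_k\cup P$ for all $k$. Optimality into $X_k$ follows by induction from Lemma~\ref{lem:assign}(c), starting from the moment at which $|X_k|=w_k$. Stability follows from Lemma~\ref{lem:assign}(a).
\end{proof}

With two groups, we run a picking sequence over \emph{all} unallocated goods, and use it only to decide which group has the right of first refusal on each good.

\begin{theorem}\label{thm:two}
Under general additive valuations, if at most two groups have more than one member, then an allocation that is \ef{1} and ex-ante \wef{1} can be computed in polynomial time.
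\end{theorem}
\begin{proof}
In each round, let the singletons pick first, and let $R$ denote the goods that remain. By Lemmas~\ref{lem:rounds} and~\ref{lem:single}, it suffices to find a stable round on $R$ for the other groups that is $(1,1)$-fair between them. If there are fewer than two such groups, Proposition~\ref{prop:offer} is enough. So suppose that they are $T_1$ and $T_2$.

Follow a turn sequence for these two groups until every good of $R$ is marked. At each of its turns, $T_k$ marks an unmarked good of largest $\vb_k$-value. This partitions $R$ into $Q_1$ and $Q_2$. Run Algorithm~\ref{alg:offer}, offering each good first to the group that marked it. Every good is offered at least once, so $Q_k\subseteq X_k$. The round is stable by Proposition~\ref{prop:offer}.

Let $\{k,k'\}=\{1,2\}$, let $\lambda=\max_{g\in X_k\setminus S_k}\vb_k(g)$, and let $y\ge\lambda$. A good of $S_{k'}$ with $\vb_k$-value above $y$ cannot lie in $X_k$, by the definition of $\lambda$. It therefore lies in $Q_{k'}$. By Lemma~\ref{lem:pick},
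\[
\frac{\#_k(X_k,y)}{w_k}\ge\frac{\#_k(Q_k,y)}{w_k}\ge\frac{\#_k(Q_{k'},y)-1}{w_{k'}}\ge\frac{\#_k(S_{k'},y)-1}{w_{k'}} .
\]
Lemma~\ref{lem:count} now shows that the round is $(1,1)$-fair from $T_k$ to $T_{k'}$.
\end{proof}

\subsection{Groups of Size at Most Two}\label{sec:couples}

With three large groups, the preceding argument breaks down: goods dropped by one group may accumulate with a second before the third has been offered them. For couples, we can use the fact that condition \eqref{eq:fair} with $c=1$ ignores one of the other couple's two goods.

In Algorithm~\ref{alg:couples}, each couple $T_k$ has a threshold $\theta_k$, and may designate one of the goods it holds as its \emph{lead}. A good of $R$ that is not a lead is \emph{open}, whether or not it is held. The symbols $S_k$, $U_k$ and $P$ refer to the current state.

\begin{algorithm}[ht]
\caption{Claim-and-Improve (one round)}\label{alg:couples}
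\textbf{Input}: couples, valuations, and unallocated goods $R$\\
\textbf{Output}: one good for each agent
\begin{algorithmic}[1]
\STATE Give the agents arbitrary distinct goods of $R$; set every $\theta_k\leftarrow0$; no couple has a lead
\LOOP
\IF{$\vb_k(g)>\theta_k$ for some couple $T_k$ and open good $g$}
\STATE \emph{Claim:} set $\theta_k\leftarrow\vb_k(g)$, and make the lead of $T_k$, if any, open
\STATE If $g\notin S_k$, let $g$ trade places with a good of $S_k$
\STATE Make $g$ the lead of $T_k$
\ELSIF{the assignment of some couple $T_k$ is not optimal into $S_k\cup P$}
\STATE \emph{Improve:} replace it by an optimal assignment into $S_k\cup P$
\STATE If this drops the lead of $T_k$, that good becomes open and $T_k$ has no lead
\ELSE
\STATE \textbf{return} the current assignments
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:couples}
Algorithm~\ref{alg:couples} terminates after $O(\ell^2m^3)$ iterations.
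\end{proposition}
\begin{proof}
A claim strictly raises some $\theta_k$ to one of the values $\vb_k(g)$, and thresholds never fall. Hence there are at most $\ell m$ claims. An improvement strictly raises one $U_k$ and leaves the others unchanged. Each $U_k$ takes at most $m^2$ values, so at most $\ell m^2$ improvements occur in a row.
\end{proof}

\begin{theorem}\label{thm:couples}
Under general additive valuations, if every group has at most two members, then an allocation that is \ef{1} and ex-ante \wef{1} can be computed in polynomial time.
\end{theorem}
\begin{proof}
In each round, let the singletons pick first, and run Algorithm~\ref{alg:couples} for the couples on the remaining goods. Observe that whenever $T_k$ has a lead, it holds that good, and the good has $\vb_k$-value $\theta_k$.

We first show that whenever $T_k$ has no lead, $U_k\ge2\theta_k$. If $T_k$ has never had a lead, then $\theta_k=0$. Otherwise, consider the improvement in which it dropped its most recent lead. By Lemma~\ref{lem:assign}(a), both members weakly prefer their new goods to that lead, so $U_k\ge2\theta_k$ just afterwards. Now consider the goods that $T_k$ holds after this improvement, or after any later improvement that it makes while without a lead. Each such good $g$ was open at a moment when no claim was possible, so $\vb_j(g)\le\theta_j$ for every couple $T_j$. Thresholds never fall, so $g$ is never claimed afterwards. Thus, until $T_k$ makes another claim, its assignment changes only through its own improvements. These raise $U_k$ and leave $\theta_k$ unchanged, which proves the assertion.

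At termination, each couple's assignment is optimal into $S_k\cup P$, so the round is stable. Every open good has $\vb_k$-value at most $\theta_k$. All goods of the pool are open, as is at least one of the two goods of any other couple $T_{k'}$. Hence
\[
\pi_k\le\theta_k\qquad\text{and}\qquad\vb_k^{-1}(S_{k'})\le\theta_k .
\]
If $T_k$ has no lead, then $U_k\ge2\theta_k\ge\theta_k+\pi_k$. If it has a lead, then Lemma~\ref{lem:assign}(b), with $X=S_k\cup P$ and $\lambda=\pi_k$, also gives $U_k\ge\theta_k+\pi_k$. In both cases $U_k\ge\vb_k^{-1}(S_{k'})+\pi_k$, so the round is $(1,1)$-fair between any two couples. The theorem follows from Lemmas~\ref{lem:rounds} and~\ref{lem:single} and Proposition~\ref{prop:couples}.
\end{proof}

\subsection{Common Rankings in All Groups but One}\label{sec:ranking}

A group $T_k$ has a \emph{common ranking} if the goods can be ordered so that the values of every member are non-increasing. The members' numerical values may differ, and different groups may have different rankings. For such a group, $\vb_k(g)\ge\vb_k(g')$ implies $v_i(g)\ge v_i(g')$ for all $i\in T_k$.

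Suppose that all groups other than $T_1$ have a common ranking. Algorithm~\ref{alg:ranking} arranges the goods of a round in $n$ \emph{positions}, one for each turn, and then lets $T_1$ trade with the pool. A good dropped by $T_1$ is passed along the later positions.

\begin{algorithm}[ht]
\caption{Pick-and-Pass (one round)}\label{alg:ranking}
\textbf{Input}: groups, valuations, and unallocated goods $R$\\
\textbf{Output}: one good for each agent
\begin{algorithmic}[1]
\FOR{turns $t=1,\dots,n$ of a turn sequence}
\STATE The group $T_k$ whose turn it is owns position $t$, and fills it with a remaining good of largest $\vb_k$-value
\ENDFOR
\STATE $X\leftarrow S_1$, where $S_k$ always denotes the goods in the positions of $T_k$
\WHILE{the pool contains a good $x\notin X$}
\STATE Add $x$ to $X$, and let $b$ be the good left unused by an optimal assignment of $T_1$ into $S_1\cup\{x\}$
\IF{$b\ne x$}
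\STATE Let $t$ be the position of $b$; put $x$ in position $t$ and pick up $b$
\STATE Visit the positions after $t$ in order; at a position owned by $T_k$ with $k\ne1$, swap its good with the carried good if the latter has larger $\vb_k$-value
\STATE Put the carried good in the pool
\ENDIF
\ENDWHILE
\STATE \textbf{return} an optimal assignment of each $T_k$ into $S_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ranking}
Under additive valuations, if every group except possibly one has a common ranking, then an allocation that is \ef{1} and ex-ante \wef{1} can be computed in polynomial time.
\end{theorem}
\begin{proof}
Use Algorithm~\ref{alg:ranking} in each round. Its while loop enlarges $X$ in every iteration, so it has at most $m$ iterations. By Lemma~\ref{lem:rounds}, it suffices to check stability and $(1,1)$-fairness from the viewpoint of each group.

\textbf{Case 1: a group $T_k$ with $k\ne1$.} We claim that the good in any position of $T_k$ always has $\vb_k$-value at least that of every good \emph{behind} it, that is, in a later position or in the pool. This holds after the initial picks. Consider an iteration in which $T_1$ drops a good from position $t$. For a position before $t$, neither its good nor the set of goods behind it changes. For a position of $T_k$ after $t$, the only new good behind it is the one carried away from it. The good left in the position is at least as valuable as that good, and as the position's former good. This proves the claim.

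By the common ranking, every member of $T_k$ weakly prefers every good of $S_k$ to every good of $P$. This gives stability for $T_k$, and shows that its assignment is optimal into $S_k\cup P$. The claim also allows us to apply Lemma~\ref{lem:pick} to the final contents of the positions. This yields \eqref{eq:count} for the set $S_k\cup P$ with $\alpha=c=1$, and Lemma~\ref{lem:count} applies.

\textbf{Case 2: the group $T_1$.} At termination, $X\supseteq S_1\cup P$. By induction and Lemma~\ref{lem:assign}(c), the assignment of $T_1$ is optimal into $X$, which gives stability. Let $\lambda=\max_{g\in X\setminus S_1}\vb_1(g)$. Let $t^*$ be the earliest position from which $T_1$ ever dropped a good, or $n+1$ if there is none. The positions before $t^*$ still contain their initial goods.

Suppose that $t^*\le n$. The initial good of position $t^*$ was dropped. It belongs to $X$ and so never returned to $S_1$, which means that its $\vb_1$-value is at most $\lambda$. It was also a best remaining good at turn $t^*$. Hence every good outside the first $t^*-1$ positions has $\vb_1$-value at most $\lambda$.

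Whether or not $t^*\le n$, all goods of $S_{k'}$ with value above $\lambda$ thus lie in the first $t^*-1$ positions, for every $k'\neq1$. Lemma~\ref{lem:pick}, applied to these positions, yields \eqref{eq:count} with $\alpha=c=1$. Lemma~\ref{lem:count} completes the proof.
\end{proof}

\subsection{General Instances}\label{sec:general}

We now place no restriction on the groups. The IWRR algorithm of \citet{stz} follows a turn sequence until the goods run out. At a turn of $T_k$, it considers the members of $T_k$ who hold the fewest goods, and selects one whose favourite remaining good has the largest value to her. She takes that good.

\begin{theorem}\label{thm:half}
Under general additive valuations, IWRR returns an \ef{1} allocation that, for all $k\ne k'$, is $\bigl(\frac{s}{2s-1},1\bigr)$-envy-free from $T_k$ to $T_{k'}$, where $s=\min\{w_k,w_{k'}\}$. In particular, the allocation is ex-ante \wef{1} up to a factor of $\frac12$.
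\end{theorem}
\begin{proof}
Any execution of IWRR extends to one in which the added goods of value zero are picked last. Each successive block of $n$ picks gives every agent one good, and is a stable round because agents take their favourite goods. Fix a round, and write $w=w_k$ and $w'=w_{k'}$.

Let $V_q$ be the value obtained by the $q$-th member of $T_k$ to pick in this round. The selection rule gives $V_1\ge\dots\ge V_w\ge0$. Consider a good that is still available after the $t$-th pick of $T_k$. If $q\le t$, the $q$-th member values it at most $V_q$, since she could have taken it. If $q>t$, she values it at most $V_t$, since she was not selected for the $t$-th pick. Its $\vb_k$-value is therefore at most
\[
\phi(t)=\frac1w\sum_{q=1}^{w}V_{\min\{q,t\}} .
\]
For $1\le j<w'$, the group $T_k$ has made at least $\lceil jw/w'\rceil$ picks in this round by the time $T_{k'}$ makes its $(j+1)$-th. Also, $\pi_k\le\phi(w)$. Hence $\vb_k^{-1}(S_{k'})+\pi_k\le\sum_{j=1}^{w'}\phi(\lceil jw/w'\rceil)$. By Lemma~\ref{lem:rounds}, it remains to prove that
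\begin{equation}\label{eq:linear}
\frac1{w'}\sum_{j=1}^{w'}\phi\bigl(\lceil jw/w'\rceil\bigr)\ \le\ \Bigl(2-\frac1s\Bigr)\cdot\frac1w\sum_{q=1}^wV_q .
\end{equation}

Both sides are linear in $(V_1,\dots,V_w)$. This vector is a non-negative combination of vectors consisting of $h$ ones followed by $w-h$ zeros, with $1\le h\le w$, so it is enough to check these. Put $a=h/w$. Then $\phi(t)=1$ for $t\le h$, and $\phi(t)=a$ for $t>h$. The fraction of indices $j$ with $\lceil jw/w'\rceil\le h$ is $x=\lfloor aw'\rfloor/w'\le a$. Thus \eqref{eq:linear} reads
\[
a+x(1-a)\le\Bigl(2-\frac1s\Bigr)a .
\]
This is clear if $x=0$. Otherwise $a\ge1/w'$, and also $a\ge1/w$, so $a\ge1/s$. The left-hand side is then at most $a(2-a)\le(2-1/s)a$.
\end{proof}

No better analysis of IWRR in terms of $s$ is possible.

\begin{proposition}\label{prop:tight}
Let $1\le c\le h\le w$ be integers. For two groups of size $w$, IWRR does not guarantee $(\alpha,c)$-envy-freeness for any
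\[
\alpha>\Bigl(2-\frac hw-\frac{c-1}{h}\Bigr)^{-1},
\]
even if the members of one group have identical valuations.
\end{proposition}
\begin{proof}
Let ties between the groups be resolved in favour of $T_2$, so that the turns alternate, starting with $T_2$. For $\delta>0$, take $2w+1$ goods of four types.
\begin{center}
\begin{tabular}{lcccc}
\toprule
type & I & II & III & IV\\
number of goods & $h$ & $h+1$ & $w-h$ & $w-h$\\
\midrule
value to $h$ members of $T_1$ & $1+\delta$ & 1 & 1 & 0\\
value to the other members of $T_1$ & 0 & 1 & 0 & $\delta$\\
value to the members of $T_2$ & 0 & 2 & 1 & 0\\
\bottomrule
\end{tabular}
\end{center}
In the first $2h+1$ turns, $T_2$ takes the goods of type II, and the first $h$ members of $T_1$ take those of type I. Afterwards, the other members of $T_1$ take the goods of type IV, and $T_2$ takes those of type III. Thus $u_1=h+w\delta$. After any $c$ goods are removed, $B_2$ still has $\vb_1$-value at least $h+1-c+(w-h)h/w$. Letting $\delta\to0$ gives the bound.
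\end{proof}

With $c=h=1$, the bound is $\frac{w}{2w-1}$, which matches Theorem~\ref{thm:half}. If also $w=2$, the instance satisfies the hypotheses of Theorems~\ref{thm:two}, \ref{thm:couples} and~\ref{thm:ranking}, so none of these results can be obtained from IWRR. With $c=o(w)$ and $h=\lceil\sqrt{cw}\rceil$, the bound tends to $\frac12$ as $w$ grows. Our last result shows that Algorithm~\ref{alg:offer} does much better once logarithmically many goods may be removed.

\begin{theorem}\label{thm:log}
Let $\eps\in(0,\frac12]$. Under general additive valuations, there is an \ef{1} allocation that, for all $k\ne k'$, is $(1-\eps,c_{kk'})$-envy-free from $T_k$ to $T_{k'}$, where
\[
c_{kk'}=\left\lceil\frac{4\ln(2n^3)}{\eps}\cdot\max\Bigl\{1,\frac{w_{k'}}{w_k}\Bigr\}\right\rceil .
\]
A randomized algorithm finds such an allocation in expected polynomial time.
\end{theorem}
\begin{proof}
Put $\alpha=1-\eps$. In each round, run Algorithm~\ref{alg:offer} on all groups. Choose the recipient of each offer at random among the groups that have not yet been offered the good, with probabilities proportional to their weights. The round is always stable. We show that, with probability at least $\frac12$, it is $(\alpha,\min\{c_{kk'},w_{k'}\})$-fair from $T_k$ to $T_{k'}$ for all $k\ne k'$. Since \eqref{eq:fair} can be checked directly, we can repeat the round until this happens, and Lemma~\ref{lem:rounds} then gives the theorem. Pairs with $c_{kk'}\ge w_{k'}$ are covered by Lemma~\ref{lem:single}.

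Fix any other pair, and write $w=w_k$, $w'=w_{k'}$, $s=\min\{w,w'\}$ and $\eta=\eps s/2$. Fix $j\in\{1,\dots,n\}$, and let $L$ consist of the $j$ best goods of $R$ under $\vb_k$, with ties broken in advance. Let $Z$ count the goods of $L$ that are offered to $T_k$ without having been offered to $T_{k'}$ earlier. Define $Z'$ in the same way with the two groups interchanged. Consider
\[
\Phi=\exp\Bigl(\eta\Bigl(\frac{\alpha Z'}{w'}-\frac Zw\Bigr)\Bigr),
\]
which is initially $1$. It can change only when a good of $L\setminus(X_k\cup X_{k'})$ is offered. If the groups eligible for this offer have total weight $W$, then $\Phi$ is multiplied by a factor whose conditional expectation is
\[
1+\frac{w'(e^{\eta\alpha/w'}-1)+w(e^{-\eta/w}-1)}{W}\ \le\ 1+\frac{-\eps\eta+2\eta^2/s}{W}\ =\ 1 .
\]
Here we used $e^x\le1+x+x^2$ for $|x|\le1$. The number of offers is bounded, so the final value of $\Phi$ has expectation at most $1$. There are at most $n^3$ triples $(k,k',j)$. By Markov's inequality and a union bound, with probability at least $\frac12$ all of them end with $\Phi\le2n^3$. In that event, since $\alpha\ge\frac12$,
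\begin{equation}\label{eq:balance}
\frac{\alpha Z'}{w'}-\frac Zw\ \le\ \frac{2\ln(2n^3)}{\eps s}\ \le\ \frac{\alpha\,c_{kk'}}{w'} .
\end{equation}

Let $\lambda=\max_{g\in X_k\setminus S_k}\vb_k(g)$ and $y\ge\lambda$. No good of the pool has $\vb_k$-value above $y$, so at most $n$ goods of $R$ do. If there are none, \eqref{eq:count} is trivial. Otherwise they form one of the sets $L$ above, and for this set $\#_k(X_k,y)\ge Z$. A good of $L\cap S_{k'}$ was offered to $T_{k'}$ and, by the definition of $\lambda$, never to $T_k$. Hence $\#_k(S_{k'},y)\le Z'$. Thus \eqref{eq:balance} implies \eqref{eq:count} with $X=X_k$ and $c=c_{kk'}$, and Lemma~\ref{lem:count} completes the proof.
\end{proof}

\section{Conclusions and Future Work}

Under additive valuations, \ef{1} is compatible with exact ex-ante \wef{1} for two groups, for any number of couples, and whenever at most one group lacks a common ranking. In every instance it is compatible with the factor $\frac12$, which is the best constant that IWRR can guarantee.

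The main question left open is whether the exact guarantee is always attainable. The first case that our results do not cover has three groups, of sizes $2$, $2$ and $3$. A more modest goal is a constant factor above $\frac12$ for all group sizes, with only one good removed. It would also be interesting to know whether the number of goods removed in Theorem~\ref{thm:log} can be made independent of $n$ and of the ratio between group sizes.

\appendix

\section{Proof of Lemma~\ref{lem:assign}: Properties of Optimal Assignments}\label{app:assign}

\subsection*{Proof of part (a)}
Giving a member an unused good that she strictly prefers would increase the value of the assignment.

\subsection*{Proof of part (b)}
Values are non-negative and $|X|\ge w_k$, so every matching between $T_k$ and $X$ extends to an assignment of at least the same value. The given assignment is therefore a maximum-weight matching. By linear programming duality for bipartite matching, there are numbers $a_i\ge0$ for $i\in T_k$ and $q_g\ge0$ for $g\in X$ such that
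\[
a_i+q_g\ge v_i(g)\quad\text{for all }i\text{ and }g,\qquad\qquad \sum_{i\in T_k}a_i+\sum_{g\in X}q_g=U .
\]
By complementary slackness, $q_g=0$ for $g\in X\setminus S$. Let $\overline a=\frac1{w_k}\sum_{i\in T_k}a_i$. Averaging the constraints over $i$ gives $\vb_k(g)\le\overline a+q_g$ for all $g\in X$. In particular, $\lambda\le\overline a$. Since $|S|=w_k$,
\[
U=\sum_{g\in S}(\overline a+q_g)\ \ge\ \sum_{g\in S}\max\{\vb_k(g),\lambda\}.
\]

\subsection*{Proof of part (c)}
Let $\mu$ be the given assignment. Among the optimal assignments into $X\cup\{x\}$, let $\nu$ agree with $\mu$ on as many agents as possible. It suffices to show that $\nu$ uses only goods of $S\cup\{x\}$.

Suppose that $\nu$ uses a good $g\in X\setminus S$. In the symmetric difference of the two matchings, $g$ is an end of a maximal alternating path. Every agent is matched in both $\mu$ and $\nu$, so the other end is a good used by $\mu$ and not by $\nu$. Every good on the path other than $g$ lies in $S$, so $x$ is not on the path. Switching $\mu$ along the path thus gives an assignment into $X$, whose value is at most that of $\mu$. Consequently, switching $\nu$ along the path does not decrease its value. This yields an optimal assignment into $X\cup\{x\}$ that agrees with $\mu$ on more agents than $\nu$ does, a contradiction. \qed

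\end{document}
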